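# Support Recovery for Sparse Gaussian Covariance Functions Beyond Exponential Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional connectivity analysis seeks the zero pattern of the covariance function of $p$ random curves observed on $n$ subjects. Fang, Guo and Qiao showed that adaptive functional thresholding recovers this pattern when $\log p=o(n^{1/4})$, and the scalar theory suggests that no method can go past $\log p\asymp n$. We prove that fully observed Gaussian curves allow $\log p\asymp n^2$, and in the worst case no more. For $p\ge n$, a tuning-free scan of principal component scores finds every edge whose regularized squared correlation, at an effective dimension $m\le c_0n$, exceeds a multiple of $(m\sqrt{\log p}+\log p)/n$. It needs no separability or eigengap condition, and a lower bound matches it when the eigenvalues decay polynomially or exponentially. For curves of stable rank much larger than $n$, the problem of locating an edge with RV coefficient $\varrho$ has a sharp transition at $\log p=\frac{n^2}{8}\log\frac1{1-\varrho^2}$. Finally, we show that the support recovery guarantee for adaptive functional thresholding itself extends, up to constants, to $\log p=O(n^{1/2})$ and no further.

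*Keywords:* Functional connectivity; Gram matrix; High-dimensional functional data; Minimax lower bound; Principal component scores; Support recovery.

## 1 Introduction

In a functional connectivity study, each of $n$ independent subjects contributes a vector of curves $\mathbf X_i=(X_{i1},\dots,X_{ip})^\top$ on $[0,1]$. With $\Sigma_{jk}(u,v)=\operatorname{cov}\{X_{ij}(u),X_{ik}(v)\}$, the network of interest is
$$\mathcal E=\{(j,k):j<k,\ \Sigma_{jk}\ne0\}.$$
Fang, Guo and Qiao (2024), hereafter FGQ, estimate it by thresholding the Hilbert–Schmidt norms of pointwise standardized sample cross-covariances. Their Theorem 2 gives exact recovery when the standardized signals exceed a multiple of $(\log p/n)^{1/2}$ and $\log p=o(n^{1/4})$. This parallels the theory for covariance matrices (Bickel and Levina, 2008; Cai and Liu, 2011). For scalar Gaussian variables with correlations bounded away from one, recovery is impossible once $\log p\gg n$. One might therefore expect that the exponent $1/4$ can at best be raised to $1$.

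In this paper we show that, for Gaussian curves, it can be raised to $2$. The reason lies in the $n\times n$ Gram matrix of the curves at a node. If two nodes are correlated along many principal components, the entries of their Gram matrices act like $n(n+1)/2$ correlated scalar observations. Conversely, if the way the two sets of components are paired is unknown, the data can carry no more information than this. The difficulty is to extract the information with error probability $e^{-cn^2}$. At that confidence level, not even the variance of a single score can be estimated.

Our contributions are an estimator that does so for arbitrary Gaussian marginals, matching lower bounds, and the exact constant in the $n^2$ limit for rough curves. We also determine the worst-case signal requirement of the FGQ estimator. The following table compares the results in the untruncated version of the FGQ simulation model, where $\Sigma_{jk}=\omega_{jk}K$ (Section 2.3). All entries are orders of magnitude.

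| Method | Smallest nonzero $\lvert\omega_{jk}\rvert$ | Largest $\log p$ at fixed signal |
|---|---|---|
| FGQ, Theorem 2 (sufficient) | $(\log p/n)^{1/2}$ | $o(n^{1/4})$ |
| FGQ estimator with the best threshold (necessary and sufficient) | $(\log p/n)^{1/2}+(\log p)^{3/2}/n$ | $n^{2/3}$ |
| Scan of Section 2.2 (sufficient) | $(\log p)^{1/4}/n^{1/2}$ | $n^2$ |

Several ingredients have precedents. Our statistic at a fixed truncation level is Pillai's trace for sample principal component scores, used for functional data by Kokoszka et al. (2008). Hilgert, Mas and Verzelen (2013) scan over truncation levels to obtain minimax tests with a scalar response. Their main power bounds allow $n^{1/4}/\log^4n$ components, whereas we need order $n$. For one pair of Gaussian vectors of dimensions $d,d'=O(n)$ and fixed error probabilities, Ramdas et al. (2016) show that a squared signal of order $\sqrt{dd'}/n$ is necessary.

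Fang, Jiang and Qiao (2024) control false discoveries among cross-covariance functions when $p$ is polynomial in $n$. Zhou (2014) shows that very few subjects can suffice under a Kronecker product covariance, which fixes the pairing of components. We assume no such structure. Our sharp constant uses the idea that Wishart matrices with many degrees of freedom resemble Gaussian matrices (Jiang and Li, 2015; Bubeck et al., 2016).

Section 2 defines the edge strengths and the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats adaptive functional thresholding. All proofs are in the Supplementary Material. Our results concern support recovery from fully observed curves.

## 2 Methodology

### 2.1 Edge strength

We write $\ell=\log p$. The Hilbert–Schmidt, Frobenius and operator norms are $\|\cdot\|_{\mathcal S}$, $\|\cdot\|_F$ and $\|\cdot\|$. We assume that the curves have mean zero and that every $\Sigma_{jj}$ is nonzero. For Gaussian data, an unknown mean is removed by passing to $n-1$ orthonormal contrasts.

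Let $\mu_{j1}\ge\mu_{j2}\ge\cdots$ be the positive eigenvalues of $\Sigma_{jj}$. Write the Karhunen–Loève expansion as $X_{ij}=\sum_a\mu_{ja}^{1/2}z_{ija}\phi_{ja}$, and set $R_{jk,ab}=\mathbb E(z_{ija}z_{ikb})$. For an integer $m\ge1$, define
$$\tau_j(m)=\inf\Big\{\tau>0:\sum_a\frac{\mu_{ja}}{\mu_{ja}+\tau}\le m\Big\},\qquad w_{ja}=\frac{\mu_{ja}}{\mu_{ja}+\tau_j(m)},$$
and
$$S_{jk}(m)=\sum_{a,b}w_{ja}w_{kb}R_{jk,ab}^2\in[0,m].$$
This is the squared Hilbert–Schmidt norm of the ridge-regularized correlation operator (Fukumizu et al., 2008) at effective dimension $m$. Since $\tau_j(1)\le\operatorname{tr}\Sigma_{jj}$,
$$S_{jk}(1)\ge\frac{\|\Sigma_{jk}\|_{\mathcal S}^2}{4\operatorname{tr}\Sigma_{jj}\operatorname{tr}\Sigma_{kk}}.\tag{1}$$

For rough curves we use the stable rank and the RV coefficient (Escoufier, 1973),
$$r_j=\frac{\|\Sigma_{jj}\|_{\mathcal S}^2}{\mu_{j1}^2},\qquad \varrho_{jk}=\frac{\|\Sigma_{jk}\|_{\mathcal S}^2}{\|\Sigma_{jj}\|_{\mathcal S}\|\Sigma_{kk}\|_{\mathcal S}}\in[0,1].$$
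The connectivity strength reported in Section 6.2 of FGQ is an estimate of $\varrho_{jk}^{1/2}$.

### 2.2 Estimation

Let $G_j=(\langle X_{ij},X_{i'j}\rangle)_{i,i'\le n}$. Let $e_{j1},\dots,e_{jn}$ be orthonormal eigenvectors of $G_j$, ordered by decreasing eigenvalue. In a multiple eigenspace we choose the basis uniformly at random, independently over $j$. These vectors are the normalized sample principal component scores. Put
$$Q_{jk}(a,b)=n\sum_{a'\le a}\sum_{b'\le b}(e_{ja'}^\top e_{kb'})^2,\qquad x=5\log p.$$
The scan estimator is
$$\widehat{\mathcal E}=\big\{(j,k):j<k,\ Q_{jk}(a,b)>ab+2\sqrt{abx}+2x\text{ for some }a,b\le n\big\}.\tag{2}$$
It has no tuning parameter and takes $O(p^2n^3)$ operations once the Gram matrices are available.

### 2.3 An example

Let $\phi_1=1,\phi_2,\dots$ be the Fourier basis. For a correlation matrix $(\omega_{jk})$, take Gaussian curves with
$$\Sigma_{jk}=\omega_{jk}K,\qquad K(u,v)=\sum_{a\ge1}a^{-2}\phi_a(u)\phi_a(v).\tag{3}$$
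Up to rescaling the nodes, FGQ simulate this model with the series stopped at 50 terms. Here $R_{jk}=\omega_{jk}I$, and (S.7) below gives $S_{jk}(m)\ge\omega_{jk}^2m/50$ for every $m$.

## 3 Theoretical properties

We use the following conditions.

**Condition 1.** The $\mathbf X_i$ are independent, identically distributed, centered Gaussian elements of $L_2[0,1]^p$, and $p\ge n\ge2$.

**Condition 2.** The covariance function $K$ has positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with $\sum_{a\ge d}\mu_a\le A_0d\mu_d$ for every $d\ge1$.

Condition 2 is needed only for a lower bound. It holds when $\mu_a\asymp a^{-\alpha}$ with $\alpha>1$, and under exponential decay. In (3) it holds with $A_0=2$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, under Condition 1, the following holds with probability at least $1-1/p$. The set $\widehat{\mathcal E}$ is contained in $\mathcal E$, and it contains every pair $(j,k)$ that satisfies one of*

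*(a) $S_{jk}(m)\ge C_0(m\sqrt\ell+\ell)/n$ for some integer $1\le m\le c_0n$;*

*(b) $\min(r_j,r_k)\ge n$ and $\varrho_{jk}\ge C_0\sqrt\ell/n$.*

*In particular, $\widehat{\mathcal E}=\mathcal E$ on this event if every edge satisfies (a) or (b).*

Theorem 1 restricts neither the graph nor the form of the cross-covariances. By (1), the case $m=1$ gives the FGQ signal condition up to a constant, provided the maximum and minimum of each variance function are comparable. The same threshold $\ell/n$ holds up to $m\asymp\sqrt\ell$, where the signal can be much larger. In (3), the choice $m=\lceil\sqrt\ell\rceil$ gives exact recovery when all nonzero $\omega_{jk}$ satisfy $\omega_{jk}^2\ge C\sqrt\ell/n$. At a fixed signal level, order $\sqrt{\log p}$ subjects are therefore enough.

We next show that neither threshold can be improved, even with known marginals and a single edge.

**Theorem 2.** *Let $\widetilde{\mathcal E}$ be any estimator. In each of the following cases there is a Gaussian model with exactly one edge $(j,k)$ such that $P(\widetilde{\mathcal E}=\mathcal E)\le2p^{-1/2}$.*

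*(a) Given an integer $m\ge1$ and a function $K$ satisfying Condition 2, all marginal covariances equal $K$ and*
$$S_{jk}(m)\ge\frac1{8(1+2A_0)^2}\min\Big\{m,\frac{m\sqrt\ell+\ell}n\Big\}.$$

*(b) Given an integer $r\ge1$, all stable ranks equal $r$ and $\varrho_{jk}=\frac12\min(1,\sqrt\ell/n)$.*

Consider edges with $S_{jk}(m)\ge\theta m$, for a small fixed $\theta$, and marginals as in Condition 2. Theorems 1 and 2 show that the largest admissible $\log p$ has order $nm$ when $m\le c_0n$. Theorem 2 also shows that it is at most of order $n^2$, however large $m$ is. The lower bounds use an unknown pairing of the components. They do not apply to the submodel (3), in which that pairing is known.

For very rough curves the limit has an explicit constant. For $0<\varrho<1$, put
$$\kappa^*(\varrho)=\frac18\log\frac1{1-\varrho^2}.$$
Let $\mathcal C(r,\varrho)$ be the class of Gaussian models with $\min_jr_j\ge r$ and $\varrho_{jk}\ge\varrho$ on every edge.

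**Theorem 3.** *Fix $\varrho\in(0,1)$. Suppose that $n\to\infty$, $r/n\to\infty$ and $\log p/n^2\to\kappa$.*

*(a) If $\kappa<\kappa^*(\varrho)$, there is an estimator $\widetilde{\mathcal E}$, depending on $\varrho$ and $\kappa$, such that uniformly over $\mathcal C(r,\varrho)$,*
$$P(\widetilde{\mathcal E}\subseteq\mathcal E)\to1\quad\text{and}\quad\max_{(j,k)\in\mathcal E}P\{(j,k)\notin\widetilde{\mathcal E}\}\to0.$$

*(b) If $\kappa>\kappa^*(\varrho)$, then for every sequence of estimators there are single-edge models in $\mathcal C(r,\varrho)$ along which $P(\widetilde{\mathcal E}=\mathcal E)\to0$.*

Thus $\kappa^*$ is the sharp boundary for exact recovery of a bounded number of edges. For general graphs, it is the boundary for finding all but a vanishing fraction of the edges with no false ones. For exact recovery of general graphs, Theorems 1 and 2 give the order but not the constant.

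Finally, the two main restrictions in Theorem 1(a) cannot simply be removed.

**Proposition 1.** *(a) For every estimator there is a single-edge Gaussian model with $S_{jk}(2n)=n$ and $P(\widetilde{\mathcal E}=\mathcal E)\le2/\binom p2$.*

*(b) In (3), let $\mathcal E$ be a perfect matching with $\omega_{jk}=1/2$ on its edges. Multiply the curves $X_{ij}$ by independent Bernoulli$(1/2)$ variables. If $\log p\ge n\to\infty$, then every estimator has worst-case probability of exact recovery tending to zero.*

By (a), correlation at effective dimension $2n$ can be invisible when the marginals are unknown. By (b), sub-Gaussian tails alone do not allow $\log p\gg n$.

## 4 The range of adaptive functional thresholding

We use the mean-zero form of the FGQ estimator that is analyzed in their proofs:
$$\widehat\Sigma_{jk}(u,v)=\frac1n\sum_iX_{ij}(u)X_{ik}(v),\qquad\widehat\Theta_{jk}(u,v)=\frac1n\sum_i\{X_{ij}(u)X_{ik}(v)-\widehat\Sigma_{jk}(u,v)\}^2.$$
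Every thresholding operator in their class yields the edge set
$$\widehat{\mathcal E}_{\rm A}(\lambda)=\{(j,k):j<k,\ D_{jk}>\lambda\},\qquad D_{jk}=\|\widehat\Sigma_{jk}/\widehat\Theta_{jk}^{1/2}\|_{\mathcal S}.$$
Write $\Theta_{jk}(u,v)=\operatorname{var}\{X_{1j}(u)X_{1k}(v)\}$, $\sigma_j(u)=\Sigma_{jj}(u,u)$ and $Y_{ij}=X_{ij}/\sigma_j^{1/2}$.

**Condition 3.** There are constants $A_1,\alpha,\nu>0$ such that, for all $j,k,u,v$:

(i) $\|Y_{1j}(u)\|_{\psi_2}\le A_1$;

(ii) $Y_{1j}$ is separable for the semimetric $\|Y_{1j}(u)-Y_{1j}(v)\|_{\psi_2}$, whose $\epsilon$-packing numbers are at most $A_1\epsilon^{-\alpha}$ for $\epsilon\le1$;

(iii) $\operatorname{var}\{Y_{1j}(u)Y_{1k}(v)\}\ge\nu$.

These are Conditions 1–3 of FGQ, with the sub-Gaussian bound imposed at every point. Model (3) satisfies them, because $1\le K(u,u)\le C$ and $\mathbb E\{X_{1j}(u)-X_{1j}(v)\}^2\le C|u-v|$. Set
$$\delta_{n,p}=(\ell/n)^{1/2}+\ell^{3/2}/n.$$

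**Theorem 4.** *Let $p\ge n\to\infty$.*

*(a) Under Condition 3 there are constants $c,C,C'>0$, depending only on $A_1,\alpha,\nu$, with the following property. If $\ell\le cn$ and $\|\Sigma_{jk}/\Theta_{jk}^{1/2}\|_{\mathcal S}\ge C'\delta_{n,p}$ on every edge, then $P\{\widehat{\mathcal E}_{\rm A}(\lambda)=\mathcal E\}\to1$ for $\lambda=C(\ell/n)^{1/2}$.*

*(b) In (3), let the edges be $(1,2),(3,4),\dots$, all with $\omega_{jk}=\omega$. There is an absolute constant $c>0$ such that, if $0<\omega\le\min(1,c\delta_{n,p})$, then*
$$P\{\widehat{\mathcal E}_{\rm A}(\lambda)=\mathcal E\text{ for some }\lambda\}\to0.$$

In (3) the standardized signal has order $|\omega_{jk}|$, so the two parts match. Condition 4 of FGQ can therefore be relaxed to $\log p=O(n^{1/2})$ without changing the order of their signal condition, and no further. Once $\log p$ exceeds a multiple of $n^{2/3}$, no threshold separates identical curves from independent ones. The cause is that, on some edge, one outlying subject inflates the variance factor.

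# Supplementary Material

Section A proves the upper bound, Section B proves the remaining results of Section 3, and Section C proves Theorem 4. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in the proof of Theorem 4(a). For a random variable, $\|\cdot\|_q$ is the $L_q$ norm.

## A Analysis of the scan

Fix a pair $(j,k)$. Unprimed symbols refer to node $j$ and primed symbols to node $k$. Thus $G=Z\Lambda Z^\top$, where $\Lambda=\operatorname{diag}(\mu_a)$ and $Z$ has rows $z_i^\top$. Also $\mathbb Ez_iz_i'^\top=R$, with $\|R\|\le1$.

We may assume that $Z$ and $Z'$ have finitely many columns. Indeed, we only estimate means and deviations of bounded continuous functions of $(G,G')$, with constants free of the dimension. These estimates pass to the limit along truncations of the Karhunen–Loève expansions.

For symmetric $n\times n$ matrices, let
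$$T(F,F')=\operatorname{tr}(FF')-n^{-1}\operatorname{tr}F\operatorname{tr}F',$$
which is the inner product of their traceless parts. For Haar distributed $O\in O(n)$, the standard fourth-moment formula gives
$$\mathbb E\{(OFO^\top)_{12}(OF'O^\top)_{12}\}=\frac{T(F,F')}{(n-1)(n+2)}.$$
The pair $(OZ,OZ')$ has the law of $(Z,Z')$. Hence, for spectral functions $F=f(G)$ and $F'=g(G')$,
$$\mathbb ET(F,F')=(n-1)(n+2)\,\mathbb E(F_{12}F'_{12}).\tag{S.1}$$

**Lemma A1.** *(i) If $\Sigma_{jk}=0$, then $P\{(j,k)\in\widehat{\mathcal E}\}\le n^2e^{-x}$.*

*(ii) Suppose that $(j,k)\notin\widehat{\mathcal E}$. For all nondecreasing $f,g:[0,\infty)\to[0,1]$, the matrices $F=f(G)$ and $F'=g(G')$ satisfy*
$$T(F,F')\le\frac2n\big\{(x\operatorname{tr}F\operatorname{tr}F')^{1/2}+x\big\}.\tag{S.2}$$

**Proof.** Let $P_a$ and $P_b'$ project onto the first $a$ and $b$ eigenvectors, so that $Q_{jk}(a,b)=n\operatorname{tr}(P_aP_b')$.

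(i) By orthogonal invariance, $P'_b$ is uniformly distributed, and it is independent of $P_a$. Condition on $P_a$. Let $N=OM^{1/2}$ be the polar decomposition of an $n\times b$ standard Gaussian matrix. Then $O$ and $M=N^\top N$ are independent, $\mathbb EM=nI$, and $OO^\top$ has the law of $P_b'$. Moreover,
$$\|P_aN\|_F^2\sim\chi^2_{ab},\qquad\mathbb E(\|P_aN\|_F^2\mid O)=n\operatorname{tr}(P_aOO^\top).$$
Jensen's inequality gives $\log\mathbb Ee^{t\{Q_{jk}(a,b)-ab\}}\le abt^2/(1-2t)$ for $0<t<1/2$. As in Laurent and Massart (2000), the Chernoff bound shows that the threshold in (2) is exceeded with probability at most $e^{-x}$. Now sum over $a$ and $b$.

(ii) Summation by parts gives $F=\sum_a\alpha_aP_a$, where $\alpha_a\ge0$, $\sum\alpha_a\le1$ and $\sum a\alpha_a=\operatorname{tr}F$. By Cauchy–Schwarz, $\sum\alpha_a\sqrt a\le(\operatorname{tr}F)^{1/2}$. The same holds for $F'$. Multiply the inequality $T(P_a,P_b')\le2(\sqrt{abx}+x)/n$ by $\alpha_a\alpha_b'$ and sum. $\square$

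The next lemma is a standard consequence of Gaussian isoperimetry. Only one of the two points being compared has to lie in the good set. This is why it gives tails far smaller than the probability of the bad set.

**Lemma A2.** *Let $P\{(Z,Z')\in\mathcal G\}\ge3/4$. Suppose that a continuous function $H$ satisfies*
$$|H(Z,Z')-H(Z_0,Z_0')|\le L(\|Z-Z_0\|_F+\|Z'-Z_0'\|_F)$$
*for all $(Z_0,Z_0')\in\mathcal G$ and all $(Z,Z')$. Then $\|H-\mathbb EH\|_4\le CL$, and $P(|H-\mathbb EH|>CL\sqrt y)\le2e^{-y}$ for every $y\ge1$.*

**Proof.** Write $Z=N$ and $Z'=NR+N'(I-R^\top R)^{1/2}$, with independent standard Gaussian matrices $N,N'$. Both maps are 1-Lipschitz in $(N,N')$. Let $h$ be a median of $H$. The set on which $(Z,Z')\in\mathcal G$ and $H\le h$ has Gaussian measure at least $1/4>\Phi(-1)$. By the isoperimetric inequality (Ledoux, 2001), its $3\sqrt y$-neighborhood has measure at least $\Phi(3\sqrt y-1)\ge1-e^{-y}$. On that neighborhood, $H\le h+6L\sqrt y$. The lower tail is treated in the same way. Integrating the tails gives $\|H-h\|_4\le CL$, and both claims follow. $\square$

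Now fix $1\le m\le c_0n$, so that $n\ge1/c_0$. Let $\tau,\tau'>0$ be such that $W=\Lambda(\Lambda+\tau I)^{-1}$ and its counterpart $W'$ have traces at most $m$. Define $S=\operatorname{tr}(WRW'R^\top)$ and
$$F=G(G+n\tau I)^{-1}=Z(Z^\top Z+n\tau\Lambda^{-1})^{-1}Z^\top,\tag{S.3}$$
and define $F'$ likewise.

We use the following consequence of Koltchinskii and Lounici (2017). If $\|W\|\le1$, $\operatorname{tr}W\le m$, $y\ge1$ and $m+y\le s$, then the sample covariance of $s$ independent $N(0,W)$ vectors is within $C\{(m+y)/s\}^{1/2}$ of $W$ in operator norm, with probability at least $1-e^{-y}$. Take $y=c_1n$ with $c_1$ small, and then take $c_0$ much smaller than $c_1$. For each $i_0\in\{1,3\}$, we obtain
$$\Big\|\frac1n\sum_{i\ge i_0}W^{1/2}z_iz_i^\top W^{1/2}-W\Big\|\le\frac14\tag{S.4}$$
with probability at least $1-e^{-c_1n}\ge7/8$.

**Lemma A3.** *If $c_0$ is small enough, then $\mathbb ET(F,F')\ge cS-Cm/n$.*

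**Proof.** Put $B=(\sum_{i\ge3}z_iz_i^\top+n\tau\Lambda^{-1})^{-1}$, and let $q=(z_i^\top Bz_{i'})_{i,i'\le2}$. By the Woodbury identity, the leading $2\times2$ block of $F$ is $I-(I+q)^{-1}$. Therefore
$$F_{12}=q_{12}/J,\qquad J=(1+q_{11})(1+q_{22})-q_{12}^2\ge1.$$

Condition on the subjects $i\ge3$, and suppose that (S.4) holds with $i_0=3$ at both nodes. Since $\tau\Lambda^{-1}=W^{-1}-I$, we have $\frac45W\preceq nB\preceq\frac43W$. Set $t=\operatorname{tr}B$ and $\beta=\|B\|_F$. Then $\beta\le t\le4c_0/3\le1$ and $\beta^2\le2m/n^2$. Also,
$$\zeta:=\mathbb E(q_{12}q_{12}')=\operatorname{tr}(BRB'R^\top)\ge\frac{16S}{25n^2}.$$

Write
$$F_{12}=\frac{q_{12}}{(1+t)^2}+h,\qquad h=q_{12}\eta,\qquad\eta=\frac1J-\frac1{(1+t)^2}.$$
The centered Gaussian quadratic forms $q_{11}-t$, $q_{22}-t$ and $q_{12}$ have $L_8$ norms at most $C\beta$. Hence $\|\eta\|_4\le\|J-(1+t)^2\|_4\le C\beta$ and $\|h\|_2\le C\beta^2$. It follows that $|\mathbb E(hh')|\le Cm^2/n^4$.

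For the cross terms, use coordinates in which $B=\operatorname{diag}(b_a)$. Changing the signs of $z_{1a}$ and $z_{2a}$ together leaves $h$ unchanged. Thus $\mathbb E(hz_{1a}z_{2a'})=0$ for $a\ne a'$. Moreover,
$$\frac{\partial h}{\partial z_{1a}}=b_a\Big[z_{2a}\eta-\frac{2q_{12}}{J^2}\{z_{1a}(1+q_{22})-z_{2a}q_{12}\}\Big].$$
Gaussian integration by parts and Hölder's inequality give $|\mathbb E(hz_{1a}z_{2a})|\le C\beta b_a$. Next, $\mathbb E(q_{12}'\mid z_1,z_2)=z_1^\top Mz_2$ with $M=RB'R^\top\succeq0$. Therefore
$$|\mathbb E(hq_{12}')|\le C\beta\sum_ab_aM_{aa}=C\beta\zeta.$$
The same argument bounds $\mathbb E(h'q_{12})$. Consequently,
$$\mathbb E(F_{12}F_{12}')\ge\Big(\frac1{16}-Cc_0\Big)\zeta-\frac{Cm^2}{n^4}\ge\frac{cS}{n^2}-\frac{Cm}{n^3}.$$

The conditioning event fails with probability at most $2e^{-c_1n}\le1/4$, and $|F_{12}F_{12}'|\le1$ always. Since $n^2e^{-c_1n}\le C/n$, the claim follows from (S.1). $\square$

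**Proof of Theorem 1.** We show that a pair satisfying (a) or (b) is missed with probability at most $4e^{-x}$. Together with Lemma A1(i), this bounds the total error probability by $\binom p2n^2p^{-5}\le1/p$.

*Case (a).* Take $\tau=\tau_j(m)$ and $\tau'=\tau_k(m)$. If either is zero, replace it by a positive number small enough that $S\ge S_{jk}(m)/2$. Define
$$\Psi=\begin{pmatrix}n^{-1/2}ZW^{1/2}\\(I-W)^{1/2}\end{pmatrix}.$$
This matrix has full column rank for every $Z$. Let $\Pi$ be the projection onto its column space, and let $\Xi$ consist of the first $n$ rows of $\Pi$. Then $\|\Xi\|\le1$ and, by (S.3), $\Xi\Xi^\top=F$.

Let $\mathcal G$ be the set on which (S.4) holds with $i_0=1$ at both nodes. At a point of $\mathcal G$ we have $\Psi_0^\top\Psi_0\succeq\frac34I$. The projections $\Pi$ and $\Pi_0$ have equal rank, and $(I-\Pi)\Psi=0$. So, with $\Psi_0^+$ the pseudoinverse, every $Z$ satisfies
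$$\|\Pi-\Pi_0\|_F=\sqrt2\,\|(I-\Pi)\Pi_0\|_F=\sqrt2\,\|(I-\Pi)(\Psi_0-\Psi)\Psi_0^+\|_F\le\frac2{\sqrt n}\|Z-Z_0\|_F.$$
Since $\|\Xi\|\le1$ and $\|\Xi\|_F\le\sqrt n$, Lemma A2 applies with $L=2/\sqrt n$ to each of
$$\|\Xi\|_F,\qquad\|\Xi'\|_F,\qquad U=\|\Xi^\top\Xi'\|_F,\qquad V=n^{-1/2}\|\Xi\|_F\|\Xi'\|_F.$$
Note that $T(F,F')=U^2-V^2$.

The map $M\mapsto\operatorname{tr}\{M(M+\tau I)^{-1}\}$ is concave. Applying Jensen's inequality to the sample covariance gives $\mathbb E\operatorname{tr}F\le m$. Hence $\|\Xi\|_F$ and $\|\Xi'\|_F$ have $L_4$ norms at most $C\sqrt m$, and $\|V\|_2\le Cm/\sqrt n$. Lemma A2 also shows that, with probability at least $1-4e^{-x}$,
$$\big|U-\|U\|_2\big|+\big|V-\|V\|_2\big|\le C\sqrt{x/n}.\tag{S.5}$$

If the pair is missed, (S.2) gives $U\le V+\sqrt{2x/n}$. If (S.5) holds as well, then $\|U\|_2\le\|V\|_2+C\sqrt{x/n}$, and so
$$\mathbb ET(F,F')=\|U\|_2^2-\|V\|_2^2\le C(m\sqrt x+x)/n.$$
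For large $C_0$, this contradicts Lemma A3.

*Case (b).* Rescale both marginals to have Hilbert–Schmidt norm one. Then $\|\Lambda\|_F\le1$ and $\|\Lambda\|\le n^{-1/2}$, and truncation preserves these bounds. Since $\varrho_{jk}\le1$ and $C_0$ is large, $n$ is large and $\sqrt x\le n$.

For diagonal $M\succeq0$, Bernstein's inequality on a $1/4$-net of the unit sphere gives
$$\|ZMZ^\top-(\operatorname{tr}M)I\|\le C(\sqrt n\|M\|_F+n\|M\|)$$
with probability at least $1-e^{-n}$. Put $A=G-(\operatorname{tr}\Lambda)I$, and take $M=\Lambda$ and $M=\Lambda^2$. We obtain a set $\mathcal G$, of probability at least $1-4e^{-n}$, on which $\|A\|\le C_1\sqrt n$ and $\|Z\Lambda\|\le C_1$ at both nodes.

Let $\chi$ clip eigenvalues to $[-C_1\sqrt n,C_1\sqrt n]$. In this case we use
$$F=\tfrac12I+\chi(A)/(2C_1\sqrt n),$$
which is a nondecreasing function of $G$ with values in $[0,1]$. By (S.1), $\mathbb ET(A,A')=(n-1)(n+2)\varrho_{jk}$. Clipping has no effect on $\mathcal G$, and $\mathbb E\|A\|_F^4\le Cn^4$. By Hölder's inequality, clipping changes this expectation by at most $Cn^2e^{-n/2}$. Hence
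$$\mathbb ET(F,F')\ge cn\varrho_{jk}-C.\tag{S.6}$$

Now let $Z=Z_0+\Delta$, where $Z_0$ comes from a point of $\mathcal G$. Put $A_*=A_0+\Delta\Lambda Z_0^\top+Z_0\Lambda\Delta^\top$, where $A_0$ here denotes the value of $A$ at $Z_0$. Then $A=A_*+\Delta\Lambda\Delta^\top$. The map $\chi$ is the Frobenius projection onto a closed convex set, so it is firmly nonexpansive. Therefore $\|\chi(A_*)-\chi(A_0)\|_F\le2C_1\|\Delta\|_F$, and
$$\|\chi(A)-\chi(A_*)\|_F^2\le\langle\chi(A)-\chi(A_*),\Delta\Lambda\Delta^\top\rangle\le2C_1\sqrt n\operatorname{tr}(\Delta\Lambda\Delta^\top)\le2C_1\|\Delta\|_F^2.$$
Thus $\|F-F_0\|_F\le C\|\Delta\|_F/\sqrt n$. Since $\|F\|_F,\|F'\|_F\le\sqrt n$, Lemma A2 applies to $T(F,F')$ with $L=C$.

By (S.6), $T(F,F')\ge cn\varrho_{jk}-C\sqrt x$ with probability at least $1-2e^{-x}$. If the pair is missed, (S.2) gives $T(F,F')\le4\sqrt x$. These bounds are incompatible for large $C_0$. $\square$

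## B Lower bounds and the sharp constant

Fix a covariance function $K$ of rank at least $d$, and let $0<\omega<1$. Under $P_0$, all nodes are independent with covariance $K$. For a pair $e$ and $O\in O(d)$, let $P_{e,O}$ have the same marginals and the single edge $e$. On that edge, the first $d$ scores have cross-correlation matrix $\omega O$, and all other cross-correlations vanish.

Let $P_e$ be the Haar mixture of the $P_{e,O}$, and let $L_e=dP_e/dP_0$. In this section, $N=n(n+1)/2$ and $M=\binom p2$.

**Lemma B1.** *For every $d$,*
$$\mathbb E_0L_e^2\le\min\{(1-\omega^4)^{-N},(1-\omega^2)^{-nd}\}.$$

**Proof.** Let $H_1,H_2$ be symmetric matrices of norm less than one. Gaussian integration shows that the likelihood ratios of $N(0,I+H_1)$ and $N(0,I+H_2)$ with respect to $N(0,I)$ have inner product $\det(I-H_1H_2)^{-1/2}$. Apply this with off-diagonal blocks $\omega O_1$ and $\omega O_2$. For one subject the result is $\det(I-\omega^2O_1O_2^\top)^{-1}$. Thus
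$$\mathbb E_0L_e^2=\int_{O(d)}\det(I-\omega^2O)^{-n}\,dO.$$
The determinant is at least $(1-\omega^2)^d$, which gives the second bound.

By Molien's formula, the integral equals $\sum_{s\ge0}\omega^{2s}h_s$. Here $h_s$ is the dimension of the space of $O(d)$-invariant homogeneous polynomials of degree $s$ in $n$ vectors of $\mathbb R^d$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), every such invariant is a polynomial in the $N$ inner products of these vectors. Hence $h_{2s+1}=0$ and $h_{2s}\le\binom{N+s-1}s$. Summing the series gives the first bound. $\square$

**Proof of Theorem 2.** The events $\{\widetilde{\mathcal E}=\{e\}\}$ are disjoint. Two applications of Cauchy–Schwarz give
$$\frac1M\sum_eP_e(\widetilde{\mathcal E}=\{e\})\le\Big(\frac{\mathbb E_0L_e^2}M\Big)^{1/2}\le\frac2p(\mathbb E_0L_e^2)^{1/2}.$$
Suppose that
$$\omega^2\le\tfrac12\min\big[1,\max\{\sqrt\ell/n,\ \ell/(nd)\}\big].$$
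Use Lemma B1, together with $N\le n^2$ and $-\log(1-t)\le2t$ for $0\le t\le1/2$. This gives $\mathbb E_0L_e^2\le e^\ell=p$. Hence the success probability is at most $2p^{-1/2}$ under some $P_{e,O}$.

For (b), let $K$ be a projection of rank $d=r$. Then $\varrho_{jk}=\omega^2$, and the stated value is allowed.

For (a), let $d=\lceil m/2\rceil$ and take the largest allowed $\omega$. With $\tau=2A_0\mu_d$, Condition 2 gives $\sum_a\mu_a/(\mu_a+\tau)\le d-1+d/2\le m$. Thus $\tau_j(m)\le2A_0\mu_d$, and
$$w_{ja}\ge(1+2A_0)^{-1}\qquad\text{for }a\le\lceil m/2\rceil.\tag{S.7}$$
It follows that $S_{jk}(m)\ge\omega^2d/(1+2A_0)^2$ for every $O$. Finally, $\omega^2d\ge\frac18\min\{m,(m\sqrt\ell+\ell)/n\}$. $\square$

**Proof of Theorem 3(a).** For a symmetric matrix $H$, let $\overline H$ be its traceless part scaled to unit Frobenius norm. Let $\operatorname{sp}(H)$ be the vector of its ordered eigenvalues. The map $\operatorname{sp}$ is 1-Lipschitz by the Hoffman–Wielandt inequality.

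Let $\Omega$ be symmetric with independent entries on and above the diagonal, distributed as $N(0,2)$ on it and $N(0,1)$ above it. Then $\overline\Omega$ is uniform on the unit sphere of a space of dimension $N-1$, and $\|\overline\Omega-\Omega/n\|_F=o_P(1)$. Put $\gamma=\mathbb E\operatorname{sp}(\Omega)/n$. By the Gaussian Poincaré inequality, each eigenvalue of $\Omega$ has variance at most $2$. Hence $|\operatorname{sp}(\overline\Omega)-\gamma|=o_P(1)$ in Euclidean norm.

Choose $0<\epsilon<\varrho/3$ with $\kappa<\kappa^*(\varrho-3\epsilon)$. Select the pair $j<k$ when
$$\langle\overline G_j,\overline G_k\rangle\ge\varrho-\epsilon\quad\text{and}\quad|\operatorname{sp}(\overline G_k)-\gamma|\le\epsilon.$$

*Non-edges.* We may write $\overline G_k=O\operatorname{diag}\{\operatorname{sp}(\overline G_k)\}O^\top$, with $O$ Haar distributed and independent of both this spectrum and $G_j$. Let $\xi$ be an independent copy of $\operatorname{sp}(\overline\Omega)$. Then $H=O\operatorname{diag}(\xi)O^\top$ is uniform on the sphere and independent of $G_j$.

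The event $|\xi-\gamma|\le\epsilon$ is independent of selection and has probability at least $1/2$ for large $n$. If it occurs and the pair is selected, then $\langle\overline G_j,H\rangle\ge\varrho-3\epsilon$. The square of this inner product has law $\mathrm{Beta}(1/2,(N-2)/2)$, which is stochastically smaller than $\mathrm{Beta}(1,(N-2)/2)$. The probability of any false edge is therefore at most
$$2M\{1-(\varrho-3\epsilon)^2\}^{(N-2)/2}=\exp\big[2n^2\{\kappa-\kappa^*(\varrho-3\epsilon)+o(1)\}\big]\to0.$$

*Edges.* Normalize $\|\Lambda\|_F=1$, and put $A=G-(\operatorname{tr}\Lambda)I$. Given the first $i-1$ rows $Z_{<i}$, the vector $(A_{i'i})_{i'<i}$ is $N(0,C_i)$, where $C_i=Z_{<i}\Lambda^2Z_{<i}^\top$. This matrix is almost surely invertible once $r\ge n$. The vectors $C_i^{-1/2}(A_{i'i})_{i'<i}$ are thus independent standard Gaussian vectors. Use them as the entries of $\Omega$ above the diagonal, and add an independent diagonal. Since
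$$\mathbb E\|C_i^{1/2}-I\|_F^2\le\mathbb E\|C_i-I\|_F^2=i(i-1)\sum_a\mu_a^4\le n^2/r,$$
we get $\mathbb E\|A-\Omega\|_F^2\le2n^3/r+4n=o(n^2)$. Consequently, at each node, $\|\overline G-A/n\|_F=o_P(1)$ and $|\operatorname{sp}(\overline G)-\gamma|=o_P(1)$.

The diagonal contributes $O_P(1/n)$ to $n^{-2}\langle A,A'\rangle$. The remainder is $(1-1/n)$ times a U-statistic with kernel $A_{12}A_{12}'$. This kernel has mean $\varrho_{jk}$ and second moment at most $9$. Hence $\langle\overline G_j,\overline G_k\rangle=\varrho_{jk}+o_P(1)$. All these bounds are uniform over the edges and over the class. $\square$

**Proof of Theorem 3(b).** Let $K$ be a projection of rank $d\ge r$, and let $\omega^2=\varrho$. For every $t>0$,
$$\frac1M\sum_eP_e(\widetilde{\mathcal E}=\{e\})\le\frac tM+\mathbb E_0(L_e-t)_+.\tag{S.8}$$

First fix $n$ and $t$, and let $d\to\infty$. Let $\xi_d$ collect the standardized entries, on and above the diagonal, of the two Gram matrices at $e$. Its law under $P_{e,O}$ does not depend on $O$. By the central limit theorem, under $P_e$ it converges to the law $P_*$ of $N$ independent standard normal pairs with correlation $\varrho$. Under $P_0$ it converges to the standard Gaussian law $P_\circ$. The likelihood ratio $L_*=dP_*/dP_\circ$ has second moment $(1-\varrho^2)^{-N}$, which is exactly the first bound in Lemma B1.

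For bounded continuous $\psi$, expanding the square therefore gives
$$\limsup_d\mathbb E_0\{L_e-\psi(\xi_d)\}^2\le\mathbb E_\circ L_*^2-2\mathbb E_*\psi+\mathbb E_\circ\psi^2=\mathbb E_\circ(L_*-\psi)^2.$$
Let $\psi$ approach $L_*$ in $L_2(P_\circ)$. We obtain
$$\lim_d\mathbb E_0(L_e-t)_+=\mathbb E_\circ(L_*-t)_+\le P_*(L_*>t).$$

Take $t=M/n$, and choose $d\ge r$ so large that (S.8) is at most $2/n+P_*(L_*>t)$. Under $P_*$, $\log L_*$ is a sum of $N$ independent, identically distributed variables with mean $-\frac12\log(1-\varrho^2)$. Hence $n^{-2}\log L_*\to2\kappa^*(\varrho)$ in probability, whereas $n^{-2}\log t\to2\kappa$. So (S.8) tends to zero. $\square$

**Proof of Proposition 1.** (a) Give each marginal $n$ eigenvalues equal to $1$ and $n$ eigenvalues equal to $\eta>0$. On the edge $e$, let the last $n$ scores of the two nodes coincide. Let all scores be otherwise independent. Then $S_{jk}(2n)=n$.

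Choose the eigenbases independently and uniformly in a fixed $2n$-dimensional space. The conditional law of the data given $(G_j)_{j\le p}$ then depends on neither $e$ nor $\eta$. Moreover, $G_j=H_j+\eta H_j'$, where the $H_j$ are independent Wishart matrices with densities and are independent of $(H'_j)_j$. Translation is continuous in $L_1$. So, for every $e$, the law of $(G_j)_j$ converges in total variation to that of $(H_j)_j$ as $\eta\to0$. For small $\eta$, the average success probability is at most $2/M$.

(b) Choose the matching uniformly at random. The number $s$ of nodes at which all $n$ curves vanish is binomial with mean $p2^{-n}\to\infty$. The posterior law of the matching is invariant under permutations of these nodes. The orbit of every perfect matching has at least $s-1$ elements. Thus, for $s\ge2$, no matching has posterior probability above $1/(s-1)$. $\square$

## C Analysis of adaptive functional thresholding

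**Proof of Theorem 4(a).** Fix $j,k$. Put $\Gamma_i(u,v)=Y_{ij}(u)Y_{ik}(v)$ and $M_i=\sup|\Gamma_i|$. Let $\overline\Gamma$ and $\widehat\theta$ be the pointwise empirical mean and variance of the $\Gamma_i$. Then $D_{jk}=\|\overline\Gamma/\widehat\theta^{1/2}\|_{\mathcal S}$.

By Dudley's entropy bound in the $\psi_2$ norm (Kosorok, 2008, Chapter 8), $\sup|Y_{ij}|$ has bounded $\psi_2$ norm. The same bound shows that the oscillation of $Y_{ij}$ on a ball of radius $\epsilon$ tends to zero in that norm as $\epsilon\to0$, uniformly in $j$ and in the ball. In particular, $\|M_i\|_{\psi_1}\le C$. We need three estimates.

First, Bernstein's inequality in Hilbert space (Bosq, 2000, Theorem 2.5) gives $P(\|\overline\Gamma-\mathbb E\Gamma_1\|_{\mathcal S}>C\sqrt{y/n})\le2e^{-y}$ for $1\le y\le n$.

Second, $\sup\widehat\theta\le n^{-1}\sum_iM_i^2$. The $M_i$ are stochastically dominated by $C(1+\zeta_i)$, with independent standard exponential variables $\zeta_i$. The Poincaré inequality gives dimension-free exponential concentration for Lipschitz functions of $(\zeta_i)$ (Ledoux, 2001). Applied to the Euclidean norm, it yields $\sup\widehat\theta\le C(1+y^2/n)$ with probability at least $1-Ce^{-y}$.

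Third,
$$P(\inf\widehat\theta<c)\le Ce^{-cn}.\tag{S.9}$$
To see this, note that $\widehat\theta\ge(2n)^{-1}\sum_{i\le n/2}(\Gamma_{2i}-\Gamma_{2i-1})^2$. At a fixed point, the Paley–Zygmund inequality gives $P(|\Gamma_2-\Gamma_1|\ge\sqrt\nu)\ge c_2>0$. Cover $[0,1]^2$ by a bounded number of products of balls. Choose the radius so that, on each cell, $\Gamma_2-\Gamma_1$ oscillates by more than $\sqrt\nu/2$ with probability at most $c_2/2$. Each difference then has absolute value at least $\sqrt\nu/2$ throughout a given cell with probability at least $c_2/2$. A binomial tail bound and a union bound over the cells prove (S.9).

Take $y=3\ell$. If $\ell\le cn$, all three estimates hold for all pairs with probability $1-O(1/p)$. Every non-edge then has $D_{jk}\le C\sqrt{\ell/n}=\lambda$. On an edge, $\|\mathbb E\Gamma_1\|_{\mathcal S}\ge\sqrt\nu\,\|\Sigma_{jk}/\Theta_{jk}^{1/2}\|_{\mathcal S}$, so
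$$D_{jk}\ge\frac{\sqrt\nu\,C'\delta_{n,p}-C\sqrt{\ell/n}}{C(1+\ell/\sqrt n)}.$$
Since $\delta_{n,p}=\sqrt{\ell/n}\,(1+\ell/\sqrt n)$, this exceeds $\lambda$ for large $C'$. $\square$

**Proof of Theorem 4(b).** Put $y=\min(\ell,n)/12$, which tends to infinity. Among $\lfloor p/4\rfloor$ independent events, each of probability at least $e^{-6y}\ge p^{-1/2}$, at least one occurs with probability tending to one. We use this to find a non-edge whose statistic exceeds that of an edge.

*A large non-edge.* Consider the independent pairs $(j,k)=(4s-3,4s-1)$. By Cauchy–Schwarz,
$$D_{jk}\ge\frac{|\iint\widehat\Sigma_{jk}|}{(\iint\widehat\Theta_{jk})^{1/2}}\ge\frac{|n^{-1}\sum_iz_{ij1}z_{ik1}|}{(n^{-1}\sum_i\|X_{ij}\|_{L_2}^2\|X_{ik}\|_{L_2}^2)^{1/2}}.$$
Let $\widetilde P$ be the law of this pair when its first scores are given correlation $\sqrt{y/n}$. Its Kullback–Leibler divergence from the true law is at most $y$. By Chebyshev's and Markov's inequalities, the event $\mathcal A=\{D_{jk}\ge c_3\sqrt{y/n}\}$ has $\widetilde P(\mathcal A)\ge1/2$ for an absolute $c_3>0$. The data processing inequality gives $y\ge\frac12\log\{1/P(\mathcal A)\}-\log2$. Thus $P(\mathcal A)\ge e^{-2y}/4$. With probability tending to one, some non-edge has $D_{jk}\ge c_3\sqrt{y/n}$.

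*A small edge when $\ell\le\sqrt n$.* By (S.9), $D_{12}\le C\omega+O_P(n^{-1/2})$. Here $\omega\le2c\sqrt{\ell/n}$. For small $c$, we get $D_{12}<c_3\sqrt{y/n}$ with probability tending to one.

*A small edge when $\ell>\sqrt n$.* On an edge, put $H_i(u,v)=X_{ij}(u)X_{ik}(v)$ and $\overline H=(n-1)^{-1}\sum_{i\ge2}H_i$. Consider three independent events:

1. both $z_{1j1}$ and $z_{1k1}$ are at least $2\sqrt y$;
2. both $X_{1j}-z_{1j1}$ and $X_{1k}-z_{1k1}$ have supremum norm at most $\sqrt y$;
3. $\sup|\overline H|\le y/2$ and $\|\overline H\|_{\mathcal S}\le C(\omega+n^{-1/2})$.

By Slepian's inequality, the first has probability at least $\Phi(-2\sqrt y)^2$. By Markov's inequality, each of the others has probability at least $1/2$ for large $n$. Their intersection has probability at least $e^{-6y}$, so it occurs on some edge with probability tending to one.

On that edge, $H_1-\overline H\ge y/2$ everywhere. Moreover,
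$$\widehat\Sigma_{jk}=\overline H+\frac{H_1-\overline H}n,\qquad\widehat\Theta_{jk}\ge\frac{n-1}{n^2}(H_1-\overline H)^2.$$
Since $y\ge\sqrt n/12$, it follows that
$$D_{jk}\le C\Big(\frac{\omega\sqrt n}y+\frac1{\sqrt n}\Big).$$
If $\ell\le n$, then $\omega\le2c(12y)^{3/2}/n$. If $\ell>n$, then $y=n/12$ and $\omega\le1$. In both cases $D_{jk}<c_3\sqrt{y/n}$ for small $c$ and large $n$. No threshold can then keep this edge and remove the non-edge found above. $\square$
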